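# Tolerance hides small subgroups from fixed-kernel tests of treatment effect bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational study can be checked against a randomized trial by testing whether their conditional treatment effects agree. A useful check forgives small discrepancies (*tolerance*) and still notices a large one confined to few patients (*granularity*). De Bartolomeis, Abad, Donhauser and Yang proposed a kernel test with both aims. We show that for a fixed kernel the two aims conflict, and we determine by how much.

First, take any bounded kernel, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and any disjoint subgroups of mass at most $p$. Place a bias $\Delta$ on one subgroup at a time. We prove that the $j$-th largest squared kernel distance to the null with tolerance $\delta\in(0,\Delta)$ is at most $\Delta^2p\,\lambda_{\lceil j\delta/\Delta\rceil}$.

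We then find the resulting sample sizes for uniform covariates on a $d$-dimensional cube, cubic subgroups, and fixed $\delta$ and $\Delta$. Tolerance raises the order $p^{-2}$ to $p^{-2-1/d}$ for the Euclidean Laplacian kernel (worst dyadic cube). For the Gaussian kernel (fixed interior centre) it raises it to $\exp((c+o(1))p^{-1/d}\log(1/p))$, and we identify $c$. These sizes are necessary for the original test when its function class is dense, and sufficient for a convex variant. Finally, in the same setting, we characterize the sample sizes that a single kernel can attain across all scales.

## 1 Introduction

Observational studies describe the patients seen in routine care, but their treatment effect estimates may be confounded. When a randomized trial of the same treatment exists, the two sets of estimates can be compared before the study is trusted. De Bartolomeis et al. [1] ask two things of this comparison. It should accept a study whose bias is everywhere below a tolerance $\delta$, and it should reject a study whose bias exceeds $\delta$ on a small subgroup.

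They construct a kernel test for this purpose and prove its asymptotic validity. Under a covering condition, they also show that its statistic grows against a fixed alternative at the same rate as for tests without tolerance. Inverting the test gives a lower confidence bound on the largest bias. They leave open how much this bound loses through lack of power.

However, an analysis at a fixed alternative does not say how small a subgroup can be. Tolerance changes the answer. Without it, a bias of one sign on a subgroup of mass $p$ is visible in the overall mean. With it, the null hypothesis can imitate that bias by spreading a smaller one over other patients, and a smooth kernel can barely tell the two apart. We make three contributions.

- We prove a sharp spectral bound on how many disjoint subgroups a kernel can separate from the tolerant null. It holds for every bounded kernel and every covariate distribution (Theorem 2).
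- For uniform covariates, we determine the sample sizes for the two kernel families used in [1], and we characterize what any fixed kernel can achieve (Theorems 3 and 4, Table 1).
- For a fixed Gaussian kernel, bounded covariates and a dense function class, we bound the confidence bound of [1] from above. On most cells of any partition into equal masses, it is at most a polylogarithmic factor larger than the average bias (Corollary 1).

| Kernel | $\delta=0$ | Fixed $0<\delta<\Delta$ |
|---|---|---|
| Gaussian | $\asymp p^{-2}$ | $\exp\big((c+o(1))\,p^{-1/d}\log\frac1p\big)$ |
| Euclidean Laplacian | $\asymp p^{-2}$ | $\asymp p^{-2-1/d}$ |
| Best fixed kernels | $\asymp p^{-2}$ | $O(p^{-2}\log^{1+\varepsilon}\frac1p)$ is possible, $O(p^{-2}\log\frac1p)$ is not |

*Table 1: Sample size, in the sense of Theorem 1, for a bias $\Delta$ on a cube of mass $p$, with covariates uniform on $[-1,1]^d$. The first row fixes an interior centre. The other rows take the worst dyadic cube.*

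These are limits of kernel tests, not of all tests. Testing each of $1/p$ given subgroups separately, with Hoeffding's inequality and a union bound, needs only $O(p^{-1}\log(1/p))$ patients.

## 2 Problem setting

A trial provides $n$ i.i.d. triples $(X,Y,T)$ of covariates, outcome and treatment. Treatment is randomized with known probability $\pi_0$, and $X$ has law $P$. Let $\tau^{\mathrm{rct}}$ and $\tau^{\mathrm{os}}$ be the conditional differences in mean outcome between the arms of the trial and of the observational study. We treat $\tau^{\mathrm{os}}$ as known and define
$$
W=Y\Big(\frac T{\pi_0}-\frac{1-T}{1-\pi_0}\Big)-\tau^{\mathrm{os}}(X),\qquad b(x)=\mathbb E[W\mid X=x]=\tau^{\mathrm{rct}}(x)-\tau^{\mathrm{os}}(x).
$$
We call $b$ the bias.

**Assumption 1 (Bounded, non-degenerate signal).** There are constants $B,v_0>0$ such that $|W|\le B$ and $\operatorname{Var}(W\mid X)\ge v_0$ almost surely.

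**Kernels.** Throughout, $k$ is a measurable kernel with a separable reproducing kernel Hilbert space $\mathcal F$, satisfying $k(x,x)\le1$ and $\mathbb E\,k(X,X)>0$. Its integral operator $K$ on $L^2(P)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, whose sum is at most one. We write
$$
\mu(v)=\mathbb E[v(X)k(X,\cdot)],\qquad\text{so that}\qquad \|\mu(v)\|_{\mathcal F}^2=\langle v,Kv\rangle_{L^2(P)}.
$$

### 2.1 Null hypothesis and margin

The null hypothesis with tolerance $\delta$ is
$$
H_0:\quad |b(X)|\le\delta\quad\text{almost surely}.
$$
We define the *margin* of $b$ as its kernel distance to the null:
$$
\rho_\delta(b)=\min_{\|u\|_\infty\le\delta}\|\mu(b-u)\|_{\mathcal F}=\max_{\|f\|_{\mathcal F}\le1}\mathbb E\big[b(X)f(X)-\delta|f(X)|\big].\tag{1}
$$
The two expressions agree because $\{\mu(u):\|u\|_\infty\le\delta\}$ is convex and weakly compact, with support function $f\mapsto\delta\,\mathbb E|f(X)|$.

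If $k$ is bounded below by a positive constant, then $\rho_0(\Delta\mathbf 1_G)\asymp\Delta P(G)$. For every kernel, $\rho_0(\Delta\mathbf 1_G)\le\Delta P(G)$. These two facts give the column $\delta=0$ of Table 1.

**The test of De Bartolomeis et al.** Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $n$ be even. For $g\in\mathcal G$, put
$$
\psi_i=W_i-\delta\,(2g(X_i)-1),\qquad H_i=\psi_i\sum_{j>n/2}k(X_i,X_j)\psi_j\quad(i\le n/2).
$$
Let $t_g$ be $\sqrt{n/2}$ times the mean of the $H_i$, divided by their empirical standard deviation. This is the studentized cross U-statistic of Kim and Ramdas [2]. The test $\hat\phi$ rejects when $\inf_{g\in\mathcal G}|t_g|$ is at least the $(1-\alpha)$-quantile of $|\mathcal N(0,1)|$. The bias lower bound $\hat\delta_{\mathrm{LB}}$ is the infimum of the tolerances that $\hat\phi$ accepts.

We call $\mathcal G$ *dense* if it is $L^1(P)$-dense in the measurable $[0,1]$-valued functions. This says that $\mathcal G$ can approximate every bias allowed by $H_0$.

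## 3 Methodology

In this section, we first show that $\rho_\delta(b)^{-2}$ is the relevant sample size. We then bound the margin for a general kernel, evaluate it for specific kernels, and return to benchmarking. All proofs are in Appendix A.

### 3.1 Sample size using the margin

For the positive direction we use the empirical margin, which is the value of a convex program:
$$
\hat\rho=\min_{u\in[-\delta,\delta]^n}\Big\|\frac1n\sum_{i=1}^n(W_i-u_i)\,k(X_i,\cdot)\Big\|_{\mathcal F}.
$$

**Theorem 1 (The margin determines the sample size).** *Fix $P$, $k$ and the constants in Assumption 1. The conditional law of $W$ and the tolerance $\delta\in[0,B]$ may vary with $n$.*

*(i) If $\mathcal G$ is dense and $n\rho_\delta(b)^2\to0$, then $\limsup_n\mathbb P(\hat\phi\text{ rejects})\le\alpha$. The same holds for arbitrary classes $\mathcal G_n$ containing functions $g_n$ with $n\|\mu(b-\delta(2g_n-1))\|_{\mathcal F}^2\to0$.*

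*(ii) The test that rejects when $\hat\rho>B/\sqrt{\alpha n}$ has level $\alpha$ for $H_0$ at every $n$. Its power is at least $1-\gamma$ whenever $\sqrt n\,\rho_\delta(b)>B/\sqrt\alpha+2B/\sqrt\gamma$.*

### 3.2 A spectral bound for every kernel

**Theorem 2 (Spectral bound).** *Let $0<\delta<\Delta$, and let $G_1,\dots,G_M$ be disjoint sets with $P(G_i)\le p$. Let $b_i$ vanish outside $G_i$ and satisfy $|b_i|\le\Delta$. For every integer $r\ge0$, all but at most $r\Delta/\delta$ indices $j$ admit a function $u_j\in\operatorname{span}(b_1,\dots,b_M)$ such that*
$$
\|u_j\|_\infty\le\delta,\qquad\|b_j-u_j\|_{L^2(P)}^2\le\Delta^2p,\qquad\|\mu(b_j-u_j)\|_{\mathcal F}^2\le\Delta^2p\,\lambda_{r+1}.\tag{2}
$$
*Consequently, the $j$-th largest of the margins $\rho_\delta(b_1),\dots,\rho_\delta(b_M)$ satisfies*
$$
\rho_{(j)}^2\le\Delta^2p\,\lambda_{\lceil j\delta/\Delta\rceil}.\tag{3}
$$

Without tolerance, one eigenfunction can serve all subgroups at once. With tolerance, each eigenfunction serves at most $\Delta/\delta$ of them on average. To detect every cell of a partition into $1/p$ equal masses, the test must rely on the spectrum down to index $\lceil\delta/(\Delta p)\rceil$.

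**Sharpness.** Let $L$ be the largest integer strictly below $\Delta/\delta$. Arrange $rL$ subgroups of mass $p$ into $r$ blocks of size $L$, and let $k(x,y)$ indicate that $x$ and $y$ lie in a common block. Then $\lambda_{r+1}=0$. Using block indicators in (1) gives $\rho_\delta(\Delta\mathbf 1_{G_j})\ge p(\Delta-L\delta)>0$ for all $rL$ subgroups. So the number of exceptions is optimal, up to rounding $\Delta/\delta$.

With one subgroup per block, the margins equal $(\Delta-\delta)p$, while (3) bounds them by $\Delta p$. Letting $\delta/\Delta\to0$ shows that the leading constant in (3) is also optimal.

**Is the function class at fault?** If the $G_i$ form a partition and $b_i=\Delta\mathbf 1_{G_i}$, each $u_j$ is constant on the cells. Theorem 1(i) can therefore be applied to (2) as soon as $\mathcal G$ contains the cellwise constant functions. The loss occurs at the population level and is not caused by overfitting.

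**Why not another critical value?** The next result allows any statistic that is Lipschitz in the kernel embedding, and any critical value computed from the covariates.

**Proposition 1 (Other statistics).** *Fix the law of the trial, and let*
$$
\hat A=A\Big(X_1,\dots,X_n;\ n^{-1/2}\sum_iW_i\,k(X_i,\cdot)\Big),
$$
*where $A$ is $1$-Lipschitz in its last argument. Suppose that $\mathbb P(\hat A>0)\le\alpha$ for every $\tau^{\mathrm{os}}$ for which $H_0$ holds. If $b=b_j$ for an index $j$ satisfying (2), then for all $\varepsilon>0$,*
$$
\mathbb P(\hat A>\varepsilon)\le\alpha+\varepsilon^{-2}\Delta^2p\,(1+n\lambda_{r+1}).
$$

### 3.3 Theoretical guarantees for specific kernels

In this subsection $P$ is uniform on $[-1,1]^d$.

**The Gaussian kernel.** Fix a centre $x_0\in(-1,1)^d$ and put $s_i=(1-x_{0,i}^2)^{1/2}$. Let $\beta:\mathbb R^d\to\mathbb R$ be bounded, measurable and compactly supported. We consider the localized bias
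$$
b_h(x)=\beta\big((x-x_0)/h\big).
$$
Let $\mathcal B_t$ be the space of real, continuous, integrable functions $F$ whose transform $\hat F(\xi)=\int F(y)e^{-i\xi\cdot y}dy$ is supported in $\{\xi:\sum_is_i|\xi_i|\le t\}$. Define
$$
D(F)=\int_{\mathbb R^d}\big(\beta F-\delta|F|\big),\qquad t_*=\inf\{t>0:\ D(F)>0\text{ for some }F\in\mathcal B_t\}.
$$
Thus $t_*$ is the smallest frequency range that can distinguish $\beta$ from every function bounded by $\delta$.

**Theorem 3 (Gaussian kernel).** *Let $k(x,y)=\exp(-\|x-y\|_2^2/2\sigma^2)$ with $\sigma$ fixed, and fix $0<\delta<\|\beta\|_\infty$. Then $0<t_*<\infty$, and as $h\to0$,*
$$
\log\rho_\delta(b_h)^{-2}=(t_*+o(1))\,\frac1h\log\frac1h.
$$
*If $d=1$, $x_0=0$ and $\beta=2\delta\,\mathbf 1_{[-1,1]}$, then $t_*=\pi/2$.*

For $\beta=\Delta\mathbf 1_{[-1,1]^d}$ the subgroup has mass $p=h^d$, which gives the first row of Table 1 with $c=t_*/d$. The constant does not depend on $\sigma$. In one dimension, a bias of twice the tolerance on the central interval of mass $p$ calls for
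$$
(1/p)^{(\pi/2+o(1))/p}
$$
patients, against order $p^{-2}$ without tolerance.

**Other kernels.** Fix $0<\delta<\Delta$. For $j\ge1$, let $\mathcal Q_j$ be the partition of $[-1,1]^d$ into congruent cubes of mass $p_j=2^{-jd}$. The worst-case sample size at this scale is
$$
N_k(p_j)=\max_{G\in\mathcal Q_j}\rho_\delta(\Delta\mathbf 1_G)^{-2}.
$$

**Theorem 4 (Attainable sample sizes).**

*(i) Every kernel satisfies*
$$
\sum_{j\ge1}\frac1{p_j^2\,N_k(p_j)}\le\frac{2\Delta^3}\delta.
$$

*(ii) Conversely, let $N_j>0$ satisfy $\sum_j1/(p_j^2N_j)<\infty$. Then a mixture $k$ of Gaussian kernels, depending only on $(N_j)$, $d$ and $\delta/\Delta$, has $N_k(p_j)=O(N_j)$.*

*(iii) A fixed Matérn kernel of smoothness $\nu>0$ has $N_k(p_j)\asymp p_j^{-2-2\nu/d}$.*

The Laplacian kernel $\exp(-\|x-y\|_2/\sigma)$ is the case $\nu=1/2$. Parts (i) and (ii) describe, up to constants, everything that a change of fixed kernel can achieve. They give the last row of Table 1, since $\sum j^{-1}$ diverges and $\sum j^{-1-\varepsilon}$ converges.

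### 3.4 Consequences for benchmarking the observational study

When $b=\Delta\mathbf 1_G$ and $P(G)=p$, comparing average treatment effects already certifies a bias of $\Delta p-O_{\mathbb P}(n^{-1/2})$. A granular test is meant to bring this closer to $\Delta$.

**Corollary 1 (The bias lower bound).** *Fix any law $P$ on $[-1,1]^d$, a Gaussian kernel, a dense class $\mathcal G$, a bias size $\Delta$, the constants in Assumption 1, and $\eta\in(0,1)$. For each $n$, take any partition into subgroups of equal mass $p_n$. At least a fraction $1-\eta$ of these subgroups $G$ have the following property: if $b=\Delta\mathbf 1_G$, then with probability at least $1-\alpha-o(1)$,*
$$
\hat\delta_{\mathrm{LB}}\le\frac1\eta\left\lceil\frac{2\log n}{\log\log n}\right\rceil^d\Delta p_n.
$$

For example, take $p_n\asymp n^{-a}$ with $0<a<1/2$. Each subgroup then contains far more than $\sqrt n$ trial patients, yet for most subgroups the upper bound on $\hat\delta_{\mathrm{LB}}$ tends to zero.

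## 4 A worked example

The effect is already large for a subgroup containing a tenth of the population. Let $P$ be uniform on $[-1,1]$, let $k$ be Gaussian with $\sigma=1$, and let $b=2\delta\,\mathbf 1_G$ with $G=[-0.1,0.1]$.

**Without tolerance.** Since $k\ge e^{-0.02}$ on $G\times G$, we have $\rho_0(b)\ge0.2\,e^{-0.01}\delta>0.19\,\delta$.

**With tolerance.** Let $U$ be the monic Chebyshev polynomial of the second kind of degree $14$. By the Korkine–Zolotarev theorem [5, Ch. 3], $\operatorname{sgn}U$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $13$, and $\int_{-1}^1|U|=2^{-13}$.

The zeros of $U$ nearest the origin are $\pm\sin(\pi/30)$, which lie outside $G$, and $U(0)<0$. Hence $u=b+\delta\operatorname{sgn}U$ satisfies $|u|\le\delta$.

Every $f$ in the unit ball of $\mathcal F$ satisfies $|f^{(14)}(x)|^2\le\partial_x^{14}\partial_y^{14}k(x,y)|_{y=x}=27!!$. So $f$ differs from its interpolating polynomial at the zeros of $U$ by at most $\sqrt{27!!}\,|U|/14!$. Since $P$ has density $1/2$,
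$$
\rho_\delta(b)\le\delta\,\|\mu(\operatorname{sgn}U)\|_{\mathcal F}\le\frac{\sqrt{27!!}}{2^{14}\,14!}\,\delta<1.03\times10^{-8}\,\delta.
$$
Tolerance therefore multiplies $\rho^{-2}$ by more than $10^{14}$.

## 5 Related work

**Kernel tests without tolerance.** Kernel conditional moment tests were developed in [6] and applied to benchmarking in [7]. Goodness-of-fit tests are known to concentrate their local power on finitely many directions [8]. Fixed-kernel tests are also known to be weak along high-order eigenfunctions [9], and using several bandwidths is an established remedy [10]. The hard alternatives in [9] oscillate. Ours can be indicators of subgroups, which become hard only through tolerance.

**Tests with tolerance or inequality constraints.** The closest result is the power theorem of [1]. It is stated in terms of the margin restricted to $\mathcal G$, but does not evaluate it. Kania et al. [11] show that the chi-squared test is suboptimal for $\ell_1$ tolerance in the Gaussian sequence model. Armstrong [12] finds polynomial gaps between integrated and supremum statistics for conditional moment inequalities. Fawkes et al. [13] use arbitrarily narrow spikes to show that no benchmarking test has uniform power. In contrast, the subgroups hidden here can be large enough for a subgroup mean to detect them. To our knowledge, Theorems 2–4 are new. Theorem 1 uses standard arguments, including the conditioning on one half of the sample from [2].

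**Leverage scores and $L^1$ concentration.** The weights in the proof of Theorem 2 are the coherence-reducing weights of Cohen et al. [3, Theorem 2]. Expressing a vector through cross leverage scores is their Lemma 2. We include a short variational derivation of what we need.

The constant $t_*$ is an $L^1$ concentration threshold of the kind studied by Donoho and Logan [14]. The value $\pi/2$ and its extremal function are known from Malykhin and Ryutin [4]. Passing between polynomials and band-limited functions by rescaling and periodization is also a classical technique; see [15].

## 6 Limitations and future work

Theorem 1(i) keeps the kernel fixed as $n$ grows, so it does not cover the studentized test with a shrinking bandwidth. Theorem 2 and Proposition 1 are non-asymptotic and have no such restriction. Our matching upper bounds are for the convex test, and we do not claim that $\hat\phi$ attains them.

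The rates hold in fixed dimension, and we do not quantify the $o(1)$ in Theorem 3. If the covariates take few distinct values, the relevant eigenvalues need not be small. Our results therefore do not contradict the theorems or experiments of [1]. A natural next step is to compare the mixture kernel of Theorem 4 with multiscale scan tests on trial data.

# Appendices

## A Methodology

We write $\theta=\delta/\Delta$. We denote by $\varphi_l$ orthonormal eigenfunctions of $K$ for the positive eigenvalues, and set $\varphi_l=0$ if $\lambda_l=0$. Since $k(x,x)\le1$, we have $\|f\|_\infty\le\|f\|_{\mathcal F}$ and $\|\mu(v)\|_{\mathcal F}\le\|v\|_{L^1(P)}$.

### A.1 Proof of Theorem 1

**Part (i).** If $\mathcal G$ is dense, choose $g_n$ so that $\delta(2g_n-1)$ is within $1/n$ in $L^1(P)$ of a minimizer in (1). This reduces the first claim to the second. Since $\inf_g|t_g|\le|t_{g_n}|$, it suffices to show that $t_{g_n}\to\mathcal N(0,1)$ in distribution.

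Let $n'=n/2$, $\psi=W-\delta(2g_n(X)-1)$ and $\mu_n=\mathbb E[\psi\,k(X,\cdot)]$. Then
$$
|\psi|\le2B,\qquad\operatorname{Var}(\psi\mid X)\ge v_0,\qquad n'\|\mu_n\|_{\mathcal F}^2\to0.
$$
Put $S=n'^{-1/2}\sum_{j>n'}\psi_jk(X_j,\cdot)$. By scale invariance, $t_{g_n}$ is the studentized mean of the variables $\psi_iS(X_i)$, $i\le n'$.

*Step 1: controlling $S$.* We have $\mathbb E\|S\|_{\mathcal F}^2\le4B^2+n'\|\mu_n\|_{\mathcal F}^2=O(1)$. In the other direction,
$$
\|S\|_{L^2(P)}\ge|\langle S,\varphi_1\rangle_{L^2(P)}|=\Big|n'^{-1/2}\sum_{j>n'}\psi_j\,(K\varphi_1)(X_j)\Big|.
$$
The summands are i.i.d., bounded by $2B$, and have variance at least $v_0\lambda_1^2>0$. By the Berry–Esseen theorem, the right side is at most $\varepsilon$ with probability $O(\varepsilon+n^{-1/2})$. Hence the events
$$
\mathcal E_L=\{\|S\|_{\mathcal F}\le L,\ \|S\|_{L^2(P)}\ge1/L\}
$$
satisfy $\lim_{L\to\infty}\liminf_n\mathbb P(\mathcal E_L)=1$.

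*Step 2: conditioning on the second half.* On $\mathcal E_L$, the variables $\psi_iS(X_i)$ are conditionally i.i.d. and bounded by $2BL$. Their variance is at least $v_0/L^2$. Their mean is $\langle\mu_n,S\rangle_{\mathcal F}$, which has absolute value at most $L\|\mu_n\|_{\mathcal F}=o(n^{-1/2})$.

By Chebyshev's inequality, the ratio of the empirical variance to the true variance tends to one in conditional probability. The Berry–Esseen theorem then gives conditional convergence of $t_{g_n}$ to $\mathcal N(0,1)$. Both statements are uniform on $\mathcal E_L$, so letting $L\to\infty$ proves (i).

**Part (ii).** Under $H_0$, the choice $u_i=b(X_i)$ is feasible. Therefore
$$
\mathbb E\hat\rho^2\le\mathbb E\Big\|\frac1n\sum_i(W_i-b(X_i))\,k(X_i,\cdot)\Big\|_{\mathcal F}^2\le\frac{B^2}n,
$$
and Markov's inequality gives the level.

For the power, let $f$ attain the maximum in (1). Taking the inner product with $f$ gives
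$$
\hat\rho\ge\frac1n\sum_i\big(W_if(X_i)-\delta|f(X_i)|\big).
$$
The summands have mean $\rho_\delta(b)$ and are bounded by $2B$. By Chebyshev's inequality, $\hat\rho\ge\rho_\delta(b)-2B/\sqrt{\gamma n}$ with probability at least $1-\gamma$. ∎

### A.2 Proof of Theorem 2 and Proposition 1

Let $\mathbf e_j$ be the $j$-th standard basis vector of $\mathbb R^M$.

**Lemma 1.** *Let $a_1,\dots,a_M\in\mathbb R^r$ and $\theta\in(0,1)$. For all but at most $r/\theta$ indices $j$, there is $c\in\mathbb R^M$ such that*
$$
a_j=\sum_ic_ia_i,\qquad\|c\|_\infty\le\theta,\qquad\|\mathbf e_j-c\|_2\le1.
$$

*Proof.* If $r=0$, take $c=0$. Otherwise fix $\kappa>0$, and for $\omega\in(0,1]^M$ define
$$
\Sigma=\kappa I+\sum_i\omega_ia_ia_i^\top,\qquad\Psi(\omega)=\theta\sum_i\log\omega_i-\log\det\Sigma.
$$
Since $\det\Sigma\ge\kappa^r$, we have $\Psi\to-\infty$ as $\min_i\omega_i\to0$. So $\Psi$ has a maximizer, which we now fix.

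Put $q_i=a_i^\top\Sigma^{-1}a_i$. The derivative $\partial_i\Psi=\theta/\omega_i-q_i$ is non-negative, and it vanishes on $\mathcal S=\{i:\omega_i<1\}$. Thus $\omega_iq_i\le\theta$ for all $i$, and
$$
\theta|\mathcal S|\le\sum_i\omega_iq_i=\operatorname{tr}(I-\kappa\Sigma^{-1})\le r.
$$

Let $j\notin\mathcal S$, so that $\omega_j=1$ and $q_j\le\theta$. Define $c_i=\omega_i\,a_i^\top\Sigma^{-1}a_j$. By Cauchy–Schwarz,
$$
|c_i|\le\sqrt{\omega_i}\,\sqrt{\omega_iq_i}\,\sqrt{q_j}\le\theta.
$$
Since $\omega_i^2\le\omega_i$,
$$
\|c\|_2^2\le a_j^\top\Sigma^{-1}(\Sigma-\kappa I)\Sigma^{-1}a_j\le q_j=c_j.
$$
It follows that $\|\mathbf e_j-c\|_2^2=1-2c_j+\|c\|_2^2\le1$. Finally, $a_j-\sum_ic_ia_i=\kappa\Sigma^{-1}a_j$. As $\Sigma\succeq\kappa I$, this vector has squared norm at most $\kappa q_j\le\kappa$.

Now let $\kappa\to0$ along a sequence on which $\mathcal S$ is constant and the finitely many bounded vectors $c$ converge. The limits have the required properties. ∎

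**Proof of Theorem 2.** Apply Lemma 1 to $a_i=(\langle b_i,\varphi_l\rangle_{L^2(P)})_{l\le r}$. For a non-exceptional index $j$, set $u_j=\sum_ic_ib_i$ and $v=b_j-u_j$. Because the supports are disjoint,
$$
\|u_j\|_\infty\le\theta\Delta=\delta,\qquad\|v\|_{L^2(P)}^2=\sum_i(\mathbf e_j-c)_i^2\,\|b_i\|_{L^2(P)}^2\le\Delta^2p.
$$
Moreover, $v$ is orthogonal to $\varphi_1,\dots,\varphi_r$. Hence $\|\mu(v)\|_{\mathcal F}^2=\langle v,Kv\rangle\le\lambda_{r+1}\Delta^2p$, which proves (2).

For (3), take $r=\lceil j\theta\rceil-1$. There are then at most $r/\theta<j$ exceptions. ∎

**Proof of Proposition 1.** Let $v=b_j-u_j$. Keep the same trial data and replace $\tau^{\mathrm{os}}$ by $\tau^{\mathrm{os}}+v$. The bias becomes $u_j$, so the resulting statistic $\hat A'$ satisfies $\mathbb P(\hat A'>0)\le\alpha$. By the Lipschitz property and (2),
$$
\mathbb E(\hat A-\hat A')^2\le\mathbb E\Big\|n^{-1/2}\sum_iv(X_i)k(X_i,\cdot)\Big\|_{\mathcal F}^2\le\|v\|_{L^2(P)}^2+n\|\mu(v)\|_{\mathcal F}^2\le\Delta^2p\,(1+n\lambda_{r+1}).
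$$
The claim follows from $\mathbb P(\hat A>\varepsilon)\le\mathbb P(\hat A'>0)+\mathbb P(|\hat A-\hat A'|>\varepsilon)$ and Markov's inequality. ∎

### A.3 Proof of Theorem 3

Products, quotients and trigonometric functions of vectors are taken coordinatewise. Put $s=(s_i)_{i\le d}$ and $z_0=\arccos x_0\in(0,\pi)^d$. Uniformly for bounded $y$,
$$
\arccos(x_0+hy)=z_0-hy/s+O(h^2).\tag{4}
$$

**Preliminary step: the Gaussian space.** Let $\Gamma(x)=\exp(-\|x\|_2^2/2\sigma^2)$. The functions
$$
f_a(x)=\frac{x^a\,\Gamma(x)}{\sigma^{|a|}\sqrt{a!}},\qquad a\in\mathbb N_0^d,
$$
form an orthonormal basis of $\mathcal F$ on the cube [16]. With $\zeta=\|x\|_2^2/\sigma^2\le d/\sigma^2$,
$$
\sum_{|a|\ge m}f_a(x)^2=e^{-\zeta}\sum_{l\ge m}\frac{\zeta^l}{l!}\le\frac{(d/\sigma^2)^m}{m!}=:\epsilon_m^2.\tag{5}
$$
By Cauchy–Schwarz, every $f$ in the unit ball of $\mathcal F$ is uniformly within $\epsilon_m$ of $q\Gamma$, for some polynomial $q$ of total degree less than $m$. For a polynomial $q$, write
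$$
D_h(q)=\int_{[-1,1]^d}(b_hq-\delta|q|)\,\Gamma\,dx.
$$

**Step 1: properties of $t_*$.** Since $\|\beta\|_\infty>\delta$, some $F\in L^1$ has $D(F)>0$. The functional $D$ is continuous on $L^1$, and band-limited functions are dense, so $t_*<\infty$. Fourier inversion gives $\|F\|_\infty\le Ct^d\|F\|_1$ on $\mathcal B_t$. Hence $D(F)\le(Ct^d\|\beta\|_1-\delta)\|F\|_1$, and $t_*>0$.

We also need the following implication:
$$
F\in\mathcal B_t,\quad F\ne0,\quad D(F)\ge0\quad\Longrightarrow\quad t\ge t_*.\tag{6}
$$
To prove it, choose $R>0$ such that $\beta(y)=0$ for $|y_1|>R$. Fix $\varepsilon>0$, and for an integer $L$ put $w(y)=\sin^{2L}(\varepsilon y_1/L)\in[0,1]$. Then $F(1-w)\in\mathcal B_{t+2\varepsilon}$, and
$$
D\big(F(1-w)\big)=D(F)-\int(\beta F-\delta|F|)\,w.
$$
On $\{|y_1|\le R\}$ we have $w\le(\varepsilon R/L)^{2L}$. On $\{3R\le y_1\le4R\}$ we have $w\ge(2\varepsilon R/L)^{2L}$ for large $L$. Therefore
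$$
\int(\beta F-\delta|F|)\,w\le\Big(\frac{\varepsilon R}L\Big)^{2L}\Big(\|\beta F\|_1-4^L\delta\int_{3R\le y_1\le4R}|F|\Big).
$$
The last integral is positive, because $F$ is real-analytic and non-zero. So $D(F(1-w))>0$ for large $L$, and $t+2\varepsilon\ge t_*$. Letting $\varepsilon\to0$ proves (6).

**Step 2: bounding the margin from above.** Fix $0<t<t_*$. We claim that for all small $h$, every polynomial $q$ of degree at most $t/h$ has $D_h(q)\le0$.

Suppose not. Then along a sequence $h\to0$ there are such polynomials $q_h$ with
$$
\int_{[-1,1]^d}|q_h|\Gamma=1,\qquad\int_{[-1,1]^d}b_hq_h\Gamma>\delta.
$$
The function $Q_h(z)=q_h(\cos z)\prod_i\sin z_i$ is a trigonometric polynomial, with frequencies $\ell\in\mathbb Z^d$ satisfying $\|\ell\|_1\le t/h+d$. Also,
$$
\int_{[-\pi,\pi]^d}|Q_h|=2^d\int_{[-1,1]^d}|q_h|=O(1).
$$
So $Q_h$ has $O(h^{-d})$ non-zero Fourier coefficients, each of size $O(1)$.

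It follows that $y\mapsto h^dQ_h(z_0-hy/s)$ is the Fourier transform of a measure of total variation $O(1)$, supported in $\{\sum_is_i|\xi_i|\le t+hd\}$. Along a subsequence, these measures converge weak-\* to a measure supported in $\{\sum_is_i|\xi_i|\le t\}$. Their transforms converge pointwise. The convergence is locally uniform, because the gradients are uniformly bounded.

By (4), the functions $h^d(q_h\Gamma)(x_0+hy)$ converge locally uniformly to $\Gamma(x_0)/\prod_is_i$ times this limit. Call the result $F$. Fatou's lemma gives $\|F\|_1\le1$, so $F\in\mathcal B_t$. Since $\beta$ has compact support, $\int\beta F\ge\delta$. Thus $F\ne0$ and $D(F)\ge0$, which contradicts (6) and proves the claim.

Now take $m=\lfloor t/h\rfloor$. The claim, the approximation following (5), and (1) give
$$
\rho_\delta(b_h)\le(\|\beta\|_\infty+\delta)\,\epsilon_m.
$$
By Stirling's formula, $\log\rho_\delta(b_h)^{-2}\ge(t+o(1))\,h^{-1}\log(1/h)$.

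**Step 3: bounding the margin from below.** Fix $t>t_*$. There is a Schwartz function $F\in\mathcal B_t$ with $D(F)>0$. To obtain it, take $t'<t$ and $F_0\in\mathcal B_{t'}$ with $D(F_0)>0$. Then set $F(y)=F_0(y)\chi(\varepsilon y)$, where $\chi$ is a real band-limited Schwartz function with $\chi(0)=1$, and $\varepsilon$ is small.

By Poisson summation,
$$
V_h(z)=\sum_{l\in\mathbb Z^d}F\big(s(z_0-z+2\pi l)/h\big)
$$
is a real trigonometric polynomial with frequencies $\|\ell\|_1\le t/h$. It is bounded uniformly in $h\le1$. The sum $\sum_{\varsigma\in\{\pm1\}^d}V_h(\varsigma z)$ is even in each coordinate. It therefore equals $q_h(\cos z)$ for a polynomial $q_h$ of degree at most $m=\lfloor t/h\rfloor$.

We first estimate $D_h(q_h)$. By (4) and the rapid decay of $F$, we have $q_h(x_0+hy)\to F(y)$ locally uniformly. Indeed, since $z_0\in(0,\pi)^d$, every term other than $\varsigma=(1,\dots,1)$, $l=0$ evaluates $F$ at distance at least $c(1+\|l\|_1)/h$ from the origin. Hence
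$$
h^{-d}\int b_hq_h\Gamma\to\Gamma(x_0)\int\beta F.
$$
Put $J(z)=\Gamma(\cos z)\prod_i|\sin z_i|$, which is even and periodic in each coordinate. The triangle inequality and dominated convergence give
$$
\begin{aligned}
\int_{[-1,1]^d}|q_h|\Gamma&\le\int_{[-\pi,\pi]^d}|V_h|\,J\le\frac{h^d}{\prod_is_i}\int_{\mathbb R^d}|F(y)|\,J(z_0-hy/s)\,dy\\
&=h^d\big(\Gamma(x_0)\|F\|_1+o(1)\big).
\end{aligned}
$$
Therefore $D_h(q_h)\ge h^d(\Gamma(x_0)D(F)-o(1))$.

We next bound $\|q_h\Gamma\|_{\mathcal F}$. Since $q_h$ is uniformly bounded on the cube, its at most $(m+1)^d$ tensor Chebyshev coefficients are $O(1)$. By the three-term recurrence, the absolute values of the coefficients of the degree-$l$ Chebyshev polynomial sum to at most $3^l$. So the monomial coefficients of $q_h$ satisfy $\sum_a|q_{h,a}|=O((m+1)^d3^m)$. As $a!\le m!$ for $|a|\le m$,
$$
\|q_h\Gamma\|_{\mathcal F}^2=\sum_aq_{h,a}^2\,\sigma^{2|a|}\,a!\le C^m\,m!.
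$$
Using $f=q_h\Gamma/\|q_h\Gamma\|_{\mathcal F}$ in (1) yields $\rho_\delta(b_h)^2\ge c\,h^{2d}/(C^mm!)$ for small $h$. Hence $\log\rho_\delta(b_h)^{-2}\le(t+o(1))\,h^{-1}\log(1/h)$.

Letting $t\to t_*$ in Steps 2 and 3 proves the asymptotic formula.

**Step 4: the explicit constant.** Let $d=1$, $x_0=0$ and $\beta=2\delta\,\mathbf 1_{[-1,1]}$. The square wave $\operatorname{sgn}\cos(\pi y/2)$ has only the frequencies $\pm\pi/2,\pm3\pi/2,\dots$. For $F\in\mathcal B_{\pi/2}$, the continuous function $\hat F$ vanishes at all of them. Applying dominated convergence to the Fejér means of the square wave gives $\int F(y)\operatorname{sgn}\cos(\pi y/2)\,dy=0$.

The function $u(y)=2\,\mathbf 1_{[-1,1]}(y)-\operatorname{sgn}\cos(\pi y/2)$ takes the values $\pm1$ almost everywhere. Thus
$$
D(F)=\delta\int(uF-|F|)\le0\qquad\text{for all }F\in\mathcal B_{\pi/2},
$$
so $t_*\ge\pi/2$. The function $F(y)=\cos(\pi y/2)/(1-y^2)$ lies in $\mathcal B_{\pi/2}$ by the Paley–Wiener theorem, and its sign is $u$. Hence $D(F)=0$, and (6) gives $t_*\le\pi/2$. ∎

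### A.4 Proof of Theorem 4

Applying (3) to the smallest margin among the $1/p_j$ cubes of $\mathcal Q_j$ gives
$$
N_k(p_j)^{-1}\le\Delta^2p_j\,\lambda_{\lceil\theta/p_j\rceil}.\tag{7}
$$

**Part (i).** Since the eigenvalues are non-increasing,
$$
\frac1{p_j^2N_k(p_j)}\le\frac{\Delta^2}{p_j}\lambda_{\lceil\theta/p_j\rceil}\le\frac{2\Delta^2}\theta\int_{\theta/(2p_j)}^{\theta/p_j}\lambda_{\lceil x\rceil}\,dx.
$$
The intervals of integration do not overlap, and $\int_0^\infty\lambda_{\lceil x\rceil}dx=\sum_l\lambda_l\le1$. Summing over $j$ proves the claim.

**Part (ii).** Let $w_j$ be proportional to $1/(p_j^2N_j)$, with $\sum_jw_j=1$. Choose $a>0$ so that a standard Gaussian vector lies in $[-1/a,1/a]^d$ with probability at least $(1+\theta)/2$. Let $k_j$ be the Gaussian kernel with bandwidth $a2^{-j}$, and set $k=\sum_jw_jk_j$.

Take $G\in\mathcal Q_j$ with centre $x_G$, and let $f=\sqrt{w_j}\,k_j(x_G,\cdot)$. Since $k-w_jk_j$ is a kernel, $\|f\|_{\mathcal F}\le1$. The integral of $f$ over $\mathbb R^d$ is $I=\sqrt{w_j}\,(2\pi a^2)^{d/2}p_j$. The cube $G$ has half-side $2^{-j}$, so it carries at least a fraction $(1+\theta)/2$ of this integral. By (1),
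$$
\rho_\delta(\Delta\mathbf 1_G)\ge2^{-d}\Big(\Delta\frac{1+\theta}2-\delta\Big)I=2^{-d-1}(\Delta-\delta)\,I.
$$
Hence $N_k(p_j)=O(1/(w_jp_j^2))=O(N_j)$.

**Part (iii).** We use two standard facts. On the cube, the Matérn space equals the Sobolev space $H^{\nu+d/2}$, with equivalent norms [17, Example 2.6]. The $l$-th approximation number of the embedding of that space into $L^2$ is $O(l^{-1/2-\nu/d})$ [18, Section 3.3].

Thus $\lambda_l=O(l^{-1-2\nu/d})$, and (7) gives $N_k(p_j)\ge c\,p_j^{-2-2\nu/d}$.

Conversely, fix a non-zero smooth function $\chi\ge0$ supported in $(-1,1)^d$, and let $f(x)=\chi(2^j(x-x_G))$. This function is supported in $G$, has mean of order $p_j$, and has Sobolev norm $O(2^{j\nu})$. By (1),
$$
\rho_\delta(\Delta\mathbf 1_G)\ge c\,(\Delta-\delta)\,p_j2^{-j\nu}=c\,(\Delta-\delta)\,p_j^{1+\nu/d}.
$$
This gives the matching upper bound on $N_k(p_j)$. ∎

### A.5 Proof of Corollary 1

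Split $k=\sum_af_a\otimes f_a$ into the terms with $|a|<m$ and the remaining terms. The first part has rank at most $m^d$. By (5), the second part has trace at most $\epsilon_m^2$ under any law on the cube. Hence $\lambda_{m^d+1}\le\epsilon_m^2$.

Take $m=\lceil2\log n/\log\log n\rceil$. Then $\epsilon_m^2=n^{-2+o(1)}$, so $n\epsilon_m^2\to0$. Set $\delta_n=\min\{\Delta,\ m^d\Delta p_n/\eta\}$.

If $\delta_n=\Delta$, every margin is zero. Otherwise, apply Theorem 2 with $r=m^d$. There are at most $m^d\Delta/\delta_n=\eta/p_n$ exceptional subgroups, and each of the others satisfies $n\rho_{\delta_n}(\Delta\mathbf 1_G)^2\le\Delta^2n\epsilon_m^2$.

By Theorem 1(i), along any sequence of non-exceptional subgroups, $\hat\phi$ accepts the tolerance $\delta_n$ with probability at least $1-\alpha-o(1)$. Since the sequence is arbitrary, the $o(1)$ is uniform over these subgroups. Acceptance implies $\hat\delta_{\mathrm{LB}}\le\delta_n$. ∎
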